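# The evaluation complexity of monotone variational inequalities with many small separable blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact parallel splitting augmented Lagrangian method of Tao and Yuan (Comput. Optim. Appl. 52:439–461, 2012) solves separable monotone variational inequalities from values of the block mappings. We ask how far the number of parallel rounds of such evaluations can be reduced. The problem has $m$ monotone, $L$-Lipschitz blocks of dimension $d$, coupled by a known convex set of diameter at most $D$. Each block may be evaluated at $P$ points per round, and $\kappa=LD^2/\varepsilon\ge2$ for a target gap $\varepsilon$. If $m$ is unrestricted, separability saves at most a constant factor: every randomized method needs $\Omega(\kappa)$ rounds for $d\ge2$, and $\Omega(\sqrt\kappa)$ rounds for $d=1$, which is separable convex minimization. The inexact parallel splitting method, suitably configured, attains the first bound. We also determine the dependence on $m$. For fixed $d$, and $m$ at least a fixed power of $\kappa P$, the optimal number of rounds is
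$$1+\min\big\{\kappa^{\min\{d,2\}/2},\ \kappa^{\frac{d-1}{d+1}}((\ln m)/P)^{\frac2{d+1}}\big\}$$
up to powers of $\ln(\kappa P)$. The matching method is randomized, and only its evaluations are counted.

**Keywords** Variational inequalities · Separable structure · Parallel method · Black-box mapping · Lower complexity bound

## 1 Introduction

Given a compact convex set $\Omega$ and a monotone mapping $F$, the variational inequality VI$(\Omega,F)$ asks for $x^*\in\Omega$ such that
$$\langle F(x^*),u-x^*\rangle\ge0,\quad\forall u\in\Omega.\tag{1.1}$$
We study the separable case
$$F(x)=(f_1(x_1),\dots,f_m(x_m)),\qquad \Omega\subset\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m,\qquad\mathcal X_i\subset\mathbb R^d.\tag{1.2}$$
A typical coupling is
$$\Omega=\{x\in\mathcal X\mid Ax+By=b\text{ for some }y\in\mathcal Y\}.\tag{1.3}$$
Accuracy is measured by
$$\operatorname{Gap}(x)=\max_{u\in\Omega}\langle F(u),x-u\rangle.$$

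The parallel splitting augmented Lagrangian method (PSALM) of He [9] solves a subproblem for each block. Tao and Yuan [21] replaced these subproblems by evaluations and projections. Their inexact PSALM is meant for black-box mappings, such as traffic costs known only through observation, and their experiments report the number of evaluations. The constraints and the block structure are known. Since all blocks can be observed at the same time, the natural cost is the number of rounds of evaluations.

Put $\kappa=LD^2/\varepsilon$, where $L$ is the Lipschitz constant, $D$ bounds the diameter of $\Omega$, and $\varepsilon$ is the target gap. Without using separability one can solve (1.1) in $O(\kappa)$ rounds [15]. The classical lower bounds [13, 18] do not show that this is optimal for (1.2). They use affine mappings, and an affine mapping of the form (1.2) is identified in $d+1$ rounds. Lower bounds for parallel optimization [1, 3, 7, 14] use functions of many variables with no known splitting into small blocks.

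There is also reason to expect that small blocks help. Hochbaum and Shanthikumar [10] minimize separable convex functions with logarithmic dependence on the accuracy, at a cost depending on the subdeterminants of the constraints. Dong et al. [8] minimize sums of low-dimensional convex functions with a number of subgradient calls nearly linear in the total dimension and logarithmic in the accuracy. Their calls are sequential.

We prove that, uniformly in the number of blocks, small blocks do not help. Let $N^*$ be the optimal number of rounds when each block may be evaluated at $P$ points per round (Definition 2.1). For every $P$ and $\kappa\ge2$,
$$\sup_m N^*=\Theta(\kappa)\quad(d\ge2),\qquad\sup_mN^*=\Theta(\sqrt\kappa)\quad(d=1).\tag{1.4}$$
Thus the $O(\kappa)$ bound, which the inexact PSALM attains, is optimal even for planar blocks. Accelerated gradient methods are likewise optimal even for sums of univariate functions.

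The examples behind (1.4) have exponentially many blocks, and this is unavoidable. For fixed $d$, and $m$ at least a fixed power of $\kappa P$, we show that $N^*$ equals
$$\Phi=1+\min\Big\{\kappa^{\min\{d,2\}/2},\ \kappa^{\frac{d-1}{d+1}}\Big(\frac{\ln m}P\Big)^{\frac2{d+1}}\Big\}\tag{1.5}$$
up to powers of $\ln(\kappa P)$. No factor depending on $m$ is hidden.

Section 2 collects the tools. Section 3 constructs the hard problems. Section 4 proves the lower bound and relates it to splitting methods. Section 5 proves the matching upper bound, and Sect. 6 concludes.

The standing assumptions are as follows.

**A.1** The sets $\mathcal X_i$ are closed and convex. The set $\Omega\subset\mathcal X$ is nonempty, compact and convex, with diameter at most $D$. All these sets are known.

**A.2** Each $f_i:\mathcal X_i\to\mathbb R^d$ is monotone and $L$-Lipschitz in the Euclidean norm, and $L$ is known.

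## 2 Preliminaries

We write $\Pi_C$ for the projection onto $C$, and $a_\pm=\max\{\pm a,0\}$.

**Definition 2.1** An *$N$-round method* chooses, in each round, at most $P$ points of each $\mathcal X_i$ and receives the values of $f_i$ there. Its choices may depend on all earlier answers and on a random seed. After $N$ rounds it returns $\hat x\in\Omega$.

We denote by $N^*=N^*(m,d,\kappa,P)$ the least $N\ge1$ such that, for all sets satisfying A.1, some $N$-round method achieves $\operatorname{Gap}(\hat x)\le\varepsilon$ with probability at least $2/3$ for every $F$ satisfying A.2.

**Lemma 2.1** *For $\kappa\ge2$ we have $N^*=O(\kappa)$. If $d=1$, then $N^*=O(\sqrt\kappa)$.*

*Proof* The prox-method [15] attains gap $O(LD^2/k)$ with $2k$ evaluations in $\Omega$. If $d=1$, then $F$ is the gradient of a convex function $\phi$, and $\operatorname{Gap}(x)\le\phi(x)-\min_\Omega\phi$. The accelerated method in [16] makes the latter $O(LD^2/k^2)$ with $k$ gradients in $\Omega$. □

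The next lemma is the known construction of secret sharing from random linear codes; see [6].

**Lemma 2.2** *Let $n\ge8(r+2)$ be a multiple of 16. There are distributions $\mu_s$ on $\{\pm1\}^n$, indexed by $s\in\{0,1\}^r$, such that:*

*(a) under each $\mu_s$, any $n/16$ coordinates are independent fair signs;*

*(b) if $s\ne s'$, words in the supports of $\mu_s$ and $\mu_{s'}$ differ in more than $n/16$ coordinates.*

*Proof* Work over $\mathbb F_2$. Choose matrices $G_0$ of size $(n/2)\times n$ and $G_1$ of size $r\times n$ uniformly. Let $\mu_s$ be the law of $uG_0+sG_1$ for uniform $u$.

At most $2^{3n/8}$ vectors have weight at most $n/16$. Property (a) fails only if a nonzero such vector lies in $\ker G_0$, which has probability at most $2^{-n/8}$. Property (b) fails only if $uG_0+sG_1$ is such a vector for some $u$ and $s\ne0$, which has probability at most $2^{r-n/8}$. The sum is less than one. □

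For a *pair* $z=(x_z,p_z)\in\mathbb R^d\times\mathbb R^d$, define the quadratic form $q(z)=\langle x_z,p_z\rangle$. Put $\Delta=2d+2$.

**Lemma 2.3** *Among any pairs $y_0,\dots,y_{n-1}$ there is one, $y$, with the following property. If $q(y_t-z)\ge-b$ for all $t$, then*
$$q(y-z)+b\le\Delta\,(q(y_t-z)+b)$$
*for at least $n/\Delta$ indices $t$. The choice of $y$ does not depend on $z$ or $b$.*

*Proof* Lift $y_t$ to $(y_t,q(y_t))\in\mathbb R^{2d+1}$. Then $q(y_t-z)+b$ is an affine function $\ell$ of the lifted point.

By the centerpoint theorem [11], the convex hull of the lifted points contains a point $c$ such that every closed halfspace containing $c$ contains at least $n/\Delta$ of them. So $\ell\ge\ell(c)$ on at least that many. By Carathéodory's theorem, $c$ is a convex combination of at most $\Delta$ lifted points. Let $y$ have the largest weight. Since $\ell\ge0$ at all lifted points, $q(y-z)+b\le\Delta\ell(c)$. □

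The last lemma limits how often a posterior probability can jump.

**Lemma 2.4** *Let $\mathcal F_0\subset\dots\subset\mathcal F_n$ be a filtration of a finite probability space. Let $Y$ take at most $\Gamma$ values, and put $\pi_t(v)=\mathbb P(Y=v\mid\mathcal F_t)$. For $t<n$ define*
$$k_t=\mathbb P(\pi_{t+1}(v)=0\mid\mathcal F_t)\big|_{v=Y},\qquad J_t=\mathbf 1\{\pi_{t+1}(Y)>4\pi_t(Y)\}.$$
*Let $V_t\ge0$ be adapted, let $U\ge\max_{t<n}V_t$, and let $\beta\in(0,1)$. With $\Lambda=5\ln(4\sqrt\Gamma/\beta^2)$, the event*
$$\mathcal B=\Big\{\sum_{t:\,V_t>\beta U}(k_t+J_t)>\Lambda\Big\}$$
*satisfies $\mathbb E[U\mathbf 1_{\mathcal B}]\le\beta\,\mathbb EU$.*

*Proof* Let $\varrho_t=\pi_t(Y)/\pi_{t+1}(Y)$. Bayes' formula gives $\mathbb E[\varrho_t\mid\mathcal F_t,Y]=1-k_t$. Also $(5/4)^{J_t}\sqrt{\varrho_t}\le(1+\varrho_t)/2$. Hence
$$\mathbb E\big[e^{(k_t+J_t)/5}\sqrt{\varrho_t}\mid\mathcal F_t,Y\big]\le1.$$

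For an integer $j$, let $t_j$ be the first $t<n$ with $V_t>2^j$, if there is one. Multiply the last inequality over $t\ge t_j$ and use $\prod_{t\ge t_j}\varrho_t\ge\pi_{t_j}(Y)$. On the event that $t_j$ exists, this gives
$$\mathbb E\Big[\exp\Big(\tfrac15\sum_{t\ge t_j}(k_t+J_t)\Big)\Bigm|\mathcal F_{t_j}\Big]\le\sum_v\sqrt{\pi_{t_j}(v)}\le\sqrt\Gamma.$$
Let $\mathcal B_j$ be the event that $t_j$ exists and $\sum_{t\ge t_j}(k_t+J_t)>\Lambda$. Then $\mathbb P(\mathcal B_j)\le(\beta^2/4)\,\mathbb P(U>2^j)$.

On $\mathcal B$, the event $\mathcal B_j$ occurs for the $j$ with $2^j\le\beta U<2^{j+1}$. Therefore
$$\mathbb E[U\mathbf 1_{\mathcal B}]\le\frac\beta2\sum_j2^j\,\mathbb P(U>2^j)\le\beta\,\mathbb EU.\qquad\square$$

## 3 A family of hard problems

### 3.1 Motivation

Consider the planar mappings $\pm Jx$, where $J$ is a quarter turn. Both are monotone and orthogonal to $x$. We shall see that a monotone Lipschitz mapping can imitate $J$ near one radius and $-J$ near a much smaller one. A single block can thus hold an independent sign at each of many radii, while an evaluation reveals only one sign.

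A vector with $n$ nonzero blocks of length $n^{-1/2}$ has norm one for every $n$. The diameter of $\Omega$ therefore does not reveal which radius matters. We arrange the blocks in layers, so that the relevant signs of each layer encode the positions and radii that matter in the next. Coding prevents a method from learning anything by sampling a few of these signs. When there are too few blocks to supply enough radii, we hide further signs in narrow angular sectors.

The layered search is a form of pointer chasing [19], and the positions follow the polynomial designs of Nisan and Wigderson [17]. The coded choice among flat vectors of very different lengths resembles a device of Maurey and Rosenthal [12].

Fix positive integers $N,P,S$ with $S\le NP$, and with $S=NP$ if $d=1$. Put $K=N+1$. Let $T$ and $M$ be the least powers of two with $T\ge2^{10}S$ and $M\ge NP/S$. Define
$$\eta=\begin{cases}M^{-2/(d-1)}/36,&d\ge2,\\2^{-17}/K,&d=1,\end{cases}\qquad\zeta=2^{-14}\eta/K.\tag{3.1}$$
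Let $R$ be the least power of two with $R\ge(128/\zeta)^2$, and put
$$\rho_l=R^{-l/2},\qquad W=R^TTM.$$
Every $\mathcal X_i$ will be the cone $\mathcal K=\{(t,\xi)\in\mathbb R\times\mathbb R^{d-1}\mid\|\xi\|\le t\}$.

### 3.2 The block mappings

**Lemma 3.1** *There are a set $\mathcal C$ of size $M$ and vectors $x_{c,\pm}\in\mathcal K$, $p_{c,\pm}\in\mathbb R^d$ ($c\in\mathcal C$), all of norm at most 2, such that*
$$\langle p_{c,\pm},x_{c,\pm}\rangle\le\zeta,\qquad\langle p_{c,+}-p_{c,-},\,x_{c,+}-x_{c,-}\rangle\le-\eta.\tag{3.2}$$
*Moreover, for every table of signs $\sigma:\{1,\dots,T\}\times\mathcal C\to\{\pm1\}$ there is a monotone 14-Lipschitz mapping $f_\sigma$ on $\mathcal K$ with $f_\sigma(0)=0$ and*
$$\|f_\sigma(\rho_lx_{c,\sigma(l,c)})-\rho_lp_{c,\sigma(l,c)}\|\le\zeta\rho_l\quad\text{for all }l,c.\tag{3.3}$$
*There are disjoint regions, one for each $(l,c)$, in which $f_\sigma$ depends only on $\sigma(l,c)$. Outside them it does not depend on $\sigma$.*

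*Proof* (I) Let $d=1$, so $M=1$. Put $a=2\eta$ and
$$(x_+,p_+)=(1,0),\qquad(x_-,p_-)=(2a,a).$$
Then (3.2) holds because $2a^2=\zeta$ and $a(1-2a)\ge\eta$.

Let $I_-=[a,2a]$ and $I_+=[1,1+a]$. Define $f_\sigma(x)$ as the length of $[0,x]\cap\bigcup_l\rho_lI_{\sigma(l)}$. This function is nondecreasing and 1-Lipschitz. The sign $\sigma(l)$ affects it only on $(a\rho_l,2\rho_l)$, and these intervals are disjoint. The levels beyond $l$ contribute at most $2\rho_{l+1}\le\zeta\rho_l$, which gives (3.3).

(II) Let $d\ge2$ and $\delta=M^{-1/(d-1)}/4$. By a volume comparison, the ball of radius $1/2$ in $\mathbb R^{d-1}$ contains a set $\mathcal C$ of $M$ points at mutual distances at least $2\delta$. Fix a unit vector $e$. For $\|\theta\|\le1$ put
$$h_l(\theta)=\theta-\sum_{c\in\mathcal C}\sigma(l,c)\,(\delta-\|\theta-c\|)_+\,e.$$
The sum is 1-Lipschitz, so $h_l$ is monotone and 2-Lipschitz. Also $\|h_l\|\le1$.

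For $x=t(1,\theta)\in\mathcal K$ define
$$g_l(x)=t\,\big(-\langle h_l(\theta),\theta\rangle,\ h_l(\theta)\big).$$
For $x'=t'(1,\theta')$ we have $\langle g_l(x),x'\rangle=tt'\langle h_l(\theta),\theta'-\theta\rangle$. Consequently
$$\langle g_l(x),x\rangle=0,\qquad\langle g_l(x)-g_l(x'),x-x'\rangle=tt'\langle h_l(\theta)-h_l(\theta'),\theta-\theta'\rangle\ge0.\tag{3.4}$$
Furthermore $\|g_l(x)\|\le\|x\|$. In the coordinates $(t,\xi)$, the derivatives of $g_l$ in $\xi$ and in $t$ have norms at most 4 and 6. Hence $g_l$ is 8-Lipschitz.

Set $x_{c,\pm}=(1,c\pm\delta e/3)$, and let $p_{c,\pm}$ be the value of $g_l$ there when $\sigma(l,c)=\pm1$. The corresponding value of $h_l$ is $c\mp\delta e/3$. The computation behind (3.4) shows that the two products in (3.2) equal $0$ and $-4\delta^2/9=-\eta$.

It remains to join the radii. Put $\alpha=\zeta/8$. Let $\chi$ equal 1 on $[2\alpha,4]$, vanish outside $(\alpha,8)$, and be linear on the two remaining intervals. Let $\psi(r)$ be four times the length of $[0,r]\cap E$, where
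$$E=\bigcup_{l=1}^T\rho_l\big([\alpha/2,2\alpha]\cup[2,8]\big).$$
Define $f_\sigma(0)=0$ and
$$f_\sigma(x)=\sum_{l=1}^T\chi(\|x\|/\rho_l)\,g_l(x)+\psi(\|x\|)\frac x{\|x\|}.$$
Since $8\rho_{l+1}\le\alpha\rho_l/2$, at most one term of the sum is nonzero at any point.

With $r=\|x\|$, the radial term has a symmetric Jacobian with eigenvalues $\psi'(r)$ and $\psi(r)/r$, both in $[0,4]$. Differentiating the cutoff produces a matrix of norm at most 2. That matrix vanishes unless $[r/2,r]\subset E$, in which case both eigenvalues are at least 2. Together with (3.4), this shows that almost everywhere the Jacobian of $f_\sigma$ has norm at most $8+2+4$ and a positive semidefinite symmetric part. So $f_\sigma$ is monotone and 14-Lipschitz.

For $r\in[\rho_l,2\rho_l]$ the cutoff equals 1 and $\psi(r)\le8\alpha\rho_l$, which proves (3.3). The region of $(l,c)$ is given by $\alpha\rho_l<\|x\|<8\rho_l$ and $\|\theta-c\|<\delta$. □

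### 3.3 The feasible set and the random mapping

Let $\mathbb F$ be the field with $W$ elements. We use $KW^2$ *clusters*, indexed by $(k,j,b)\in\{1,\dots,K\}\times\mathbb F^2$, and call $k$ the *layer*. Each cluster has $R^T$ blocks. Each block carries a mapping from Lemma 3.1 with its own table, so a cluster contains $W$ signs.

For each level $l$, partition each cluster into groups of $R^l$ blocks. A *site* consists of a level $l$, one such group, and a point $c\in\mathcal C$. It owns the signs $\sigma(l,c)$ of the blocks in its group, and its *size* is $R^l$. Every sign belongs to exactly one site. Label the $W$ signs of each cluster by the elements of $\mathbb F$.

A *secret* is a vector $s=(a_0,a_1,a_2,a_3)\in\mathbb F^4$. In layer $k$ it *selects* $W$ sites. For each $j\in\mathbb F$, it selects the site that owns the sign labeled $a_2+a_3j$ in the cluster
$$(k,\ j,\ a_0+a_1j+a_2j^2+a_3j^3).\tag{3.5}$$

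We use Lemma 2.2 in two ways. A secret is encoded by a word of $W$ bits, with $r=4\log_2W$. A bit is encoded at a site of size $n$ by the signs $(w,-w)$, where $w$ is drawn from the distribution of length $n/2$ for that bit, with $r=1$.

The random mapping $F$ is generated as follows.

**Step 1.** Put $s_0=0$, and draw independent uniform secrets $s_1,\dots,s_K$.

**Step 2.** For each $k$, draw an encoding of $s_k$ and assign its bits to the sites selected by $s_{k-1}$ in layer $k$. Give every other site an independent fair bit.

**Step 3.** At every site, independently draw an encoding of its bit. This fixes all signs.

A *plan* $h$ consists of secrets $s_1,\dots,s_K$ together with any possible outcome of Steps 2 and 3 on the selected sites. It defines vectors $x^h$ and $p^h$. In a block belonging to a selected site with level $l$, point $c$ and planned sign $\pm$, their components are $\rho_lx_{c,\pm}$ and $\rho_lp_{c,\pm}$. All other components are zero. Set
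$$\Omega=\operatorname{conv}\{x^h\mid h\text{ is a plan}\}.\tag{3.6}$$
This set does not depend on the random choices.

A cluster contains at most one selected site, and $R^l\rho_l^2=1$. So $x^h$ and $p^h$ have norm at most 2 in each of $KW$ clusters and vanish elsewhere. In particular, the diameter of $\Omega$ is at most $D_0=4\sqrt{KW}$.

## 4 The lower bound

### 4.1 Proof of the bound

For every $x\in\Omega$, fix measurably a representation as a convex combination of the $x^h$. We say that $x$ *identifies* a sequence of secrets if the plans with that sequence have total weight greater than $1/2$. At most one sequence is identified.

**Lemma 4.1** *If $x\in\Omega$ does not identify the true secrets, then $\operatorname{Gap}(x)\ge2^{-15}\eta D_0^2/K$.*

*Proof* Let $h$ be the true plan and $h'$ any plan, with secrets $s_k'$. We bound the contribution of layer $k$ to $\langle p^h,x^{h'}-x^h\rangle$.

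Suppose that $s_{k-1}=s'_{k-1}$, so the plans select the same sites. Consider a site of size $n$ where their signs differ in $e$ places. Both words have the form $(w,-w)$, so half of the changes go in each direction. By (3.2), the site contributes at least $\eta e/(2n)$. This is nonnegative, and it is at least $\eta/32$ if the two bits differ. The layer therefore contributes at least $0$, and at least $\eta W/512$ if $s_k\ne s_k'$.

Suppose that $s_{k-1}\ne s_{k-1}'$. The two polynomials in (3.5) agree at no more than three points, so the plans share at most three clusters. By (3.2), the layer contributes at least $-12-\zeta W\ge-2\zeta W$.

By (3.3), $\|F(x^h)-p^h\|\le\zeta\sqrt{KW}$. Replacing $p^h$ by $F(x^h)$ thus changes the product by at most $4\zeta KW$. Using the first layer in which the secrets differ, we obtain
$$\langle F(x^h),x^{h'}-x^h\rangle\ge2^{-9}\eta W\,\mathbf 1\{\text{the secrets of }h,h'\text{ differ}\}-6\zeta KW.$$
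By (3.1), $6\zeta KW\le2^{-11}\eta W$. Averaging over the representation of $x$ gives
$$\operatorname{Gap}(x)\ge\langle F(x^h),x-x^h\rangle\ge2^{-11}\eta W=2^{-15}\eta D_0^2/K.\qquad\square$$

**Lemma 4.2** *The output of an $N$-round method identifies the true secrets with probability at most $1/2$.*

*Proof* (I) By Lemma 3.1, an evaluation reads at most one sign, whose position is determined by the query. We simulate the method by one that reads bits of sites.

While at most $n/32$ signs of a site of size $n$ have been requested, generate the required coordinates of $w$ by fair coins. In the round in which this number is exceeded, read the bit of the site and complete $w$ from its conditional distribution. By Lemma 2.2(a), this simulation is exact.

At most $NPR^T$ signs are requested in a cluster. Since $TM\ge2^{10}NP$, the sites whose bits are read in that cluster have total size at most
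$$32NPR^T\le W/32.\tag{4.1}$$
Fix all coins of the simulating method, so that it is deterministic.

(II) Add an empty round $K=N+1$. Call an outcome *regular* if, for every $k$, at most $W/16$ of the selected sites of layer $k$ are read before round $k$.

Consider a second experiment, in which unassigned bits are generated by fair coins when first read. In round $k$, after the queries are chosen and before they are answered, do the following.

- Stop if more than $W/16$ of the sites selected by $s_{k-1}$ in layer $k$ have already been read.
- Otherwise draw $s_k$ uniformly. Then draw its encoding on those sites, conditionally on the bits already generated there.

At the end, fill all remaining sites with fair bits.

If $e\le W/16$ bits are conditioned on, Lemma 2.2(a) makes the conditional probability of a compatible word $w$ equal to $2^e\mu_{s_k}(w)$. The factor $2^e$ cancels the probability of the $e$ earlier coins. Hence every regular outcome has the same probability in both experiments.

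(III) In the second experiment, all queries before round $k$ are chosen before $s_{k-1}$ is drawn, for $k\ge2$. For uniform $s_{k-1}$, the vectors
$$(a_0+a_1j+a_2j^2+a_3j^3,\ a_2+a_3j),\qquad j\in\mathbb F,$$
are uniform and pairwise independent. By (4.1), each selected site has been read with probability at most $1/32$. Chebyshev's inequality bounds the probability of stopping in round $k$ by $32/W$. There is no stop in round 1.

The output is determined before $s_K$ is drawn. So in the original experiment it identifies the secrets with probability at most $32K/W+W^{-4}\le1/2$. □

**Theorem 4.1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N,P,S$ be positive integers with $S\le NP$, and with $S=NP$ if $d=1$. Suppose that*
$$\ln m\ge C_0S\ln(2NP).$$
*Then there are sets satisfying A.1 such that every $N$-round method has, for some $F$ satisfying A.2 and with probability at least $1/2$,*
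$$\operatorname{Gap}(\hat x)\ge\begin{cases}c_0\dfrac{LD^2}N\Big(\dfrac S{NP}\Big)^{2/(d-1)},&d\ge2,\\[2mm]c_0\dfrac{LD^2}{N^2},&d=1.\end{cases}\tag{4.2}$$

*Proof* The construction has $KW^2R^T$ blocks. We have $T\le2^{11}S$ and $M\le2NP/S$, and $R$ is at most a fixed power of $2NP$. So the logarithm of the number of blocks is $O(S\ln(2NP))$. Extra blocks can be fixed at zero.

Replace $\Omega$ by $(D/D_0)\Omega$, and $F(x)$ by $\frac{LD}{14D_0}F(D_0x/D)$. By Lemmas 4.1 and 4.2, the gap is at least $2^{-15}\eta LD^2/(14K)$ with probability at least $1/2$ over $F$ and the seed. The same then holds for some fixed $F$. Now use (3.1). □

**Corollary 4.1** *The estimates (1.4) hold with absolute constants.*

*Proof* Take $S=NP$ in Theorem 4.1 and use Lemma 2.1. □

### 4.2 Relationship to splitting methods

**Remark 4.1** For $d=1$ the cone $\mathcal K$ is a half-line, and for $d=2$ it is a rotated quadrant. The set (3.6) is described by $x=\sum_hy_hx^h$, $\sum_hy_h=1$, $y\ge0$. In these two cases the hard problems therefore have the form (1.3), with orthants $\mathcal X,\mathcal Y$ and the zero mapping on $y$. The traffic problems in [21, Sect. 5.2] have the same form. The known variables $y$ are not counted in $m$.

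**Remark 4.2** Theorem 4.1 remains true if a query may return the exact solution of VI$(\mathcal X_i,f_i+\Psi)$, where $\Psi$ is a continuous, strongly monotone mapping chosen by the method. This covers exact proximal subproblems for the blocks, as in [5].

Indeed, let $x^+$ be the solution for the all-plus table. It is the true solution unless it lies in a region whose true sign is minus. In that case change only this sign. The new solution lies in the same region, since otherwise it would be a second solution for the all-plus table. Hence it is the true solution, and the query has read only one sign.

We next check that the inexact PSALM attains the order $\kappa$. The argument is the standard ergodic one [4, 15]. We use the notation of [21] and scale $L$ to one.

**Proposition 4.1** *Apply the algorithm of [21] with correction Form II to $f=F$, $g=0$, $A=I$, $B=-I$, $b=0$ and $\mathcal Y=\Omega$. Take $H=I$, $r_k=s_k=4$, $\nu=1/2$, $\gamma=1$, and $w^0=(x^0,x^0,F(x^0))$ with $x^0\in\Omega$. Unless it has stopped at a solution, after $2n$ rounds the average $\bar y$ of $\tilde y^0,\dots,\tilde y^{n-1}$ with weights $\alpha_k$ satisfies $\operatorname{Gap}(\bar y)=O(D^2/n)$.*

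*Proof* The conditions [21, (3.11), (3.13)] hold, and [21, Lemma 4.2] bounds $\alpha_k$ below by an absolute constant.

Put $\hat w^k=(\tilde x^k,\tilde y^k,\lambda^k-x^k+y^k)$. The definitions in [21] give $d_2=Q(\hat w^k)$ and $\varphi=\langle w^k-\hat w^k,d_1\rangle$. The multiplier components of $d_1$ and $d_2$ agree, so [21, (3.27)] holds with $\hat w^k$ in place of $\tilde w^k$. For $w\in\mathcal W$ it follows that
$$\begin{aligned}\|w^k-w\|^2-\|w^{k+1}-w\|^2&\ge\|w^k-w^{k+1}\|^2+2\alpha_k\langle w^{k+1}-w,d_2\rangle\\&\ge2\alpha_k\varphi-\alpha_k^2\|d_1\|^2+2\alpha_k\langle\hat w^k-w,d_2\rangle\\&\ge2\alpha_k\langle\hat w^k-w,Q(w)\rangle.\end{aligned}$$
For $w=(u,u,F(u))$ with $u\in\Omega$, the last inner product is $\langle F(u),\tilde y^k-u\rangle$, and $\|w^0-w\|^2\le3D^2$. Sum over $k$. □

## 5 A matching upper bound

### 5.1 Motivation

The hard problems hide information in different radii and directions. Our method first inspects a coarse net of radii and directions around a center in each block. It then queries near the posterior mean of the solution. Thanks to the net, little accuracy can be lost for each unit of information gained about a block. We analyze the method under an arbitrary prior and then apply the minimax theorem. This strategy comes from bandit theory [2, 20].

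Normalize $L=D=1$ and $0\in\Omega$, and intersect each $\mathcal X_i$ with the unit ball. Use one round to obtain $f^0=F(0)$. Put
$$\mu=\varepsilon/2,\qquad G(x)=F(x)-f^0+\mu x.$$
Each block $G_i$ is $\mu$-strongly monotone and 2-Lipschitz, with $G_i(0)=0$. Let $x^*(G)$ be the solution of VI$(\Omega,f^0+G)$. For two such mappings $G,G'$ with solutions $x,x'$, adding the two variational inequalities gives
$$\langle G(x)-G'(x'),x-x'\rangle\le0.\tag{5.1}$$

For $\tau\in(0,1/2)$, fix finite $\tau$-nets of $\mathcal X_i$ and of the ball of radius 2. To *observe* block $i$ at $x$, round $x$ to the first net, evaluate $G_i$, round the answer to a point $p$ of the second net, and record the pair $(x,p)$.

Call a pair $(x,p)$ *valid* for $G_i$ if $x\in\mathcal X_i$ and $\|p-G_i(x)\|\le3\tau$. Observed pairs are valid. Any two valid pairs satisfy
$$q(z-z')\ge\mu\|x_z-x_{z'}\|^2-O(\tau),\qquad\|p_z-p_{z'}\|\le2\|x_z-x_{z'}\|+O(\tau).\tag{5.2}$$
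In this section, $C$ and the constants in $O(\cdot)$ depend only on $d$.

### 5.2 Algorithm

Fix $f^0$ and a finitely supported prior on $G$. The parameters are $\delta\in(0,1]$, $\gamma\in(0,1/4]$ and an integer $n$. Each block keeps a valid pair $a$, called its *center*, which is initially $(0,0)$.

One *phase* performs the following steps in all blocks simultaneously. We translate each block so that $a=0$, and write $\mathcal X$ for its translated domain.

**Step 1 (net).** Take each $r=2(1+\gamma)^{-j}\ge\tau/2$ with $j\ge0$. Take each hyperplane $H$ that meets $\mathcal X$ and is obtained by fixing one coordinate at $\pm r$. For every $u\in H$ whose other coordinates are multiples of $\delta r$ in $[-2r,2r]$, observe at $\Pi_{\mathcal X\cap H}(u)$.

**Step 2 (prediction).** For $t=0,\dots,n-1$, let $\bar x_t$ be the posterior mean of this block of $x^*(G)$, given all observations so far in all blocks. Observe at $\bar x_t/(1+2\gamma)$, and call the resulting pair $y_t$.

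**Step 3 (correction).** Choose the new center $a'$ among the $y_t$ by Lemma 2.3.

### 5.3 Convergence

**Lemma 5.1** *Suppose that the center $0$ and all pairs of Step 1 are valid for two block mappings. If $y$ is valid for the first and $z$ for the second, then*
$$q(y-z)\ge-2\gamma\,(q(y)+q(z))-4d\delta^2(\|x_y\|^2+\|x_z\|^2)-O(\tau).$$

*Proof* Put $o=(y+z)/2$ and $s=\|x_y\|+\|x_z\|$. If $\|x_o\|_\infty\le\tau$, the claim follows from (5.2) and the identity $q(y-z)=2q(y)+2q(z)-4q(o)$.

Otherwise there is $\theta\in[1/(1+\gamma),1]$ such that $v=\theta x_o\in\mathcal X$ has $\|v\|_\infty=r$ for a radius $r$ of Step 1. Let $H$ be a corresponding hyperplane through $v$. Let $p_v$ be the translated value of the first mapping at $v$, and put
$$g=\theta p_o-p_v,\qquad\lambda=\max\{2,\|g\|/r\}.$$
Since $r\le s/2$ and $\|g\|\le2s+O(\tau)$, we have $\lambda r^2\le s^2+O(\tau)$.

Let $g'$ be the component of $g/(2\lambda)$ parallel to $H$. As $\|g'\|\le r/2$, some grid point $u$ satisfies $\|u-v-g'\|^2\le d\delta^2r^2/4$. Let $w$ be the pair observed for $u$, and put $e=x_w-v$. The projection inequality gives $\|e\|^2\le\langle u-v,e\rangle$. Hence
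$$\|e\|^2-2\langle g',e\rangle\le d\delta^2r^2/4.$$
Since $e$ is parallel to $H$,
$$q(w-\theta o)=\langle e,p_w-p_v\rangle-2\lambda\langle e,g'\rangle\le\lambda\big(\|e\|^2-2\langle g',e\rangle\big)+O(\tau)\le\frac{d\delta^2s^2}4+O(\tau).$$

Every quadratic form satisfies
$$\frac\theta2\big(q(y-w)+q(z-w)\big)+(1-\theta)q(w)=q(w-\theta o)+\frac{\theta(1-\theta)}2\big(q(y)+q(z)\big)+\frac{\theta^2}4q(y-z).$$
The left side is at least $-O(\tau)$ by (5.2). The claim follows from $(1-\theta)/\theta\le\gamma$ and $\theta^{-2}\le2$. □

Let $Z_i=(x_i^*,G_i(x_i^*))$ be the solution pair of block $i$. We measure progress by
$$\mathcal E=\sum_i\mathbb E\,q(Z_i-a_i).$$

**Lemma 5.2** *One can choose $\gamma$ depending only on $d$, and*
$$n=O\big((1+\kappa\delta^2)\ln(2\kappa\ln(1/\tau))\big),$$
*so that every phase replaces $\mathcal E$ by at most $\mathcal E/2+O(m\tau)$.*

*Proof* The constants below do not depend on $\gamma$. Fix a block, translate its center to $0$, and write $Z$ for its solution pair. Put $\omega=\gamma\mu$ and $e=\mathbb E\,q(Z)$.

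(I) *Classes.* Partition a ball containing all valid pairs into classes such that
$$\|z-z'\|\le\omega\|z\|+\tau$$
whenever $z,z'$ are in the same class. Dyadic shells give such a partition with $\Gamma\le(C/\omega)^{2d}\ln(1/\tau)$ classes.

Let $\mathcal F_t$ contain all observations made before round $t$ of Step 2. Define
$$V_t=\|\bar x_t\|^2,\qquad U_t(z)=V_t+\|z\|^2,\qquad U=\max_{t<n}U_t(Z).$$
Doob's $L^2$ inequality and (5.2) give
$$\omega\,\mathbb EU\le C\gamma e+O(\tau).\tag{5.3}$$
Apply Lemma 2.4 with $Y$ the class of $Z$ and $\beta=\omega^3$. Take $n=\lceil\Lambda(2\Delta+\delta^2/\omega)\rceil$.

Call a class *near* at time $t$ if its distance from $0$ is at most $\|\bar x_t\|/\omega$, and *far* otherwise. Let $I_t$ indicate that the class of $Z$ is near. Since $\|y_t\|\le3\|\bar x_t\|+O(\tau)$, we have
$$|q(y_t-z)-q(y_t-z')|\le C\omega U_t(z)+O(\tau)\quad\text{for }z,z'\text{ in one class},\tag{5.4}$$
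$$|q(y_t-z)-q(z)|\le C\omega U_t(z)+O(\tau)\quad\text{for }z\text{ in a far class}.\tag{5.5}$$

(II) *One round.* Write $\mathbb A_t$ for the average over $z$ drawn from the conditional law of $Z$ given $\mathcal F_t$, with $y_t$ held fixed. Put
$$\bar z=\mathbb A_tz,\qquad c_t=\mathbb A_tq(z)-q(\bar z),\qquad\theta=1/(1+2\gamma).$$
The number $c_t$ is half the mean of $q(z-z')$ for two independent posterior samples. By (5.1), its sum over all blocks is nonpositive.

The first component of $y_t-\theta\bar z$ is zero, so $q(y_t-\theta\bar z)=0$. Expanding this gives
$$\mathbb A_tq(y_t-z)+2\gamma q(y_t)=\theta c_t+(1-\theta)\mathbb A_tq(z).\tag{5.6}$$

We bound the negative part of $q(y_t-z)$ in three cases. If the class of $z$ is far, use (5.5). If it has positive posterior probability at time $t+1$, it contains the solution pair $z'$ of a mapping for which $y_t$ is valid. Then $q(y_t-z')\ge-O(\tau)$, and we use (5.4). In the remaining case, use Lemma 5.1. Thus
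$$q(y_t-z)_-\le2\gamma(q(y_t)+q(z))+C\omega U_t(z)+4d\delta^2U_t(z)\,\chi_t(z)+O(\tau),$$
where $\chi_t(z)$ indicates that the class of $z$ is near and has posterior probability zero at time $t+1$.

Add the average of this inequality to (5.6). The terms containing $q(y_t)$ cancel. Taking expectations and using (5.3), we get
$$\mathbb E\,\mathbb A_tq(y_t-z)_+\le\theta\,\mathbb Ec_t+C\gamma e+C\delta^2\,\mathbb E[U_t(Z)I_tk_t]+O(\tau).\tag{5.7}$$

We now pass from $z$ to the true pair $Z$. On far classes, (5.5) replaces $q(y_t-\cdot)$ by $q(\cdot)$, and $z$ and $Z$ have the same law given $\mathcal F_t$. On a near class with $\pi_{t+1}\le4\pi_t$, condition on $\mathcal F_{t+1}$ and use (5.4). Together these give
$$\mathbb E[q(y_t-Z)_+(1-I_tJ_t)]\le4\,\mathbb E\,\mathbb A_tq(y_t-z)_++C\omega\,\mathbb EU+O(\tau).\tag{5.8}$$

(III) *The whole phase.* If $I_t=1$ and $V_t\le\omega^3U$, then $\|Z\|\le2\sqrt{V_t}/\omega+\tau$. In that case
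$$U_t(Z)+q(y_t-Z)_+\le C\omega U+O(\tau).\tag{5.9}$$
For the other rounds with $I_t=1$ we use Lemma 2.4. This yields
$$\sum_t\mathbb E[U_t(Z)I_tk_t]\le(\Lambda+Cn\omega)\,\mathbb EU+O(n\tau).\tag{5.10}$$

By (5.2), Lemma 2.3 applies to $z=Z$ with $b=O(\tau)$. Outside $\mathcal B$, at most $\Lambda\le n/(2\Delta)$ rounds have both $J_t=1$ and $V_t>\omega^3U$. Discard them from the indices supplied by Lemma 2.3 and average over the rest, using (5.9). On $\mathcal B$, use $q(a'-Z)\le CU+O(\tau)$. We obtain
$$q(a'-Z)\le\frac{2\Delta^2}n\sum_tq(y_t-Z)_+(1-I_tJ_t)+C\omega U+CU\mathbf 1_{\mathcal B}+O(\tau).$$
Take expectations and apply Lemma 2.4, (5.3), (5.7), (5.8) and (5.10). Since $\delta^2\Lambda/n\le\omega$,
$$\mathbb E\,q(a'-Z)\le\frac{8\Delta^2\theta}n\sum_t\mathbb Ec_t+C\gamma e+O(\tau).$$
After summation over the blocks, the first term is nonpositive. Choose $\gamma$ with $C\gamma\le1/2$. □

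**Theorem 5.1** *There is an absolute constant $C_1$ such that, for $\kappa\ge2$ and $m\ge(\kappa P)^{C_1}$,*
$$\frac{\Phi}{C\ln(\kappa P)}\le N^*(m,d,\kappa,P)\le C\,\Phi\,\ln^2(\kappa P),$$
*where $\Phi$ is defined in (1.5) and $C$ depends only on $d$.*

*Proof* Take $C_1=\max\{1,2C_0\}$.

(I) *Upper bound.* Initially $\mathcal E\le2$. Let $\tau$ be a sufficiently small multiple of $\varepsilon^3/m$, and run $O(\ln\kappa)$ phases. Let $x_a\in\mathcal X$ consist of the first components of the final centers, rounded to the $\tau$-nets. By Lemma 5.2 and (5.2), we can ensure that
$$\mathbb E\|x_a-x^*(G)\|^2\le\varepsilon^2/1728.\tag{5.11}$$
The number of rounds does not depend on the prior, and it is
$$O\Big(\ln\kappa\,\Big[\frac{\ln(m\kappa)}{P\delta^{d-1}}+(1+\kappa\delta^2)\ln\big(2\kappa\ln(m\kappa)\big)\Big]\Big).\tag{5.12}$$

There are finitely many deterministic strategies of this length with rounded queries, answers and output. For every finitely supported prior, one of them satisfies (5.11). By the minimax theorem, for every finite set of mappings $G$ some mixture of strategies satisfies (5.11) for each member. By compactness of the simplex of mixtures, one mixture does so for all $G$.

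Use one more round to compute $\hat x=\Pi_\Omega(x_a-f^0-G(x_a))$. Put $r=\|x_a-x^*\|$. The point $x^*$ is fixed by the same 3-Lipschitz map, so $\|\hat x-x_a\|\le4r$. For $u\in\Omega$, the projection inequality gives
$$\langle f^0+G(\hat x),\hat x-u\rangle\le3\|\hat x-x_a\|\le12r.$$
By monotonicity of $F$, $\operatorname{Gap}(\hat x)\le12r+\mu$. By (5.11) and Markov's inequality, this is at most $\varepsilon$ with probability at least $2/3$.

If $\ln m\le P\kappa$, take $\delta=((\ln m)/(P\kappa))^{1/(d+1)}$ in (5.12), and use the better of this method and Lemma 2.1. If $\ln m>P\kappa$, Lemma 2.1 alone suffices.

(II) *Lower bound.* Let $N=N^*$. We may assume that $N\le\kappa$, so $\ln(2NP)\le2\ln(\kappa P)$. Put
$$S_0=\Big\lfloor\frac{\ln m}{2C_0\ln(\kappa P)}\Big\rfloor\ge\frac{\ln m}{4C_0\ln(\kappa P)}.$$
If $S_0\ge NP$, Theorem 4.1 with $S=NP$ gives $N\ge(c_0\kappa)^{\min\{d,2\}/2}$. If $S_0<NP$ and $d=1$, then $N>S_0/P$. If $S_0<NP$ and $d\ge2$, Theorem 4.1 with $S=S_0$ gives
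$$N\ge(c_0\kappa)^{\frac{d-1}{d+1}}(S_0/P)^{\frac2{d+1}}.$$
Together with $N\ge1$, these cases prove the claim. □

## 6 Conclusions

Among guarantees that do not depend on the number of blocks, the $O(LD^2/\varepsilon)$ evaluation bound of the inexact PSALM can be improved by at most a constant factor. This holds even when all blocks are planar, the constraints are known, and the block subproblems can be solved exactly. For scalar blocks the same is true of the accelerated bound $O(\sqrt{LD^2/\varepsilon})$. A larger improvement requires a bound on the number of blocks. For fixed $d$ and $m\ge(\kappa P)^{C_1}$, Theorem 5.1 determines that improvement up to powers of $\ln(\kappa P)$.

These results concern evaluations only. The hard polytopes have very many vertices, and the method of Sect. 5 is not computationally efficient. We do not know whether the lower bound holds for constraints of size polynomial in $m$, or whether a deterministic polynomial-time method attains (1.5).
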